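# How Many Times Must an Activizer Call the Passive Algorithm?

Claude

*Autonomous unpublished manuscript*

## Introduction

Hanneke [4, 5] showed that, in noise-free learning of a class of VC dimension $d$, one reduction turns every passive algorithm into an active algorithm with asymptotically smaller label complexity on all nontrivial problems. The reduction builds $d+1$ training sets, runs the passive algorithm on each, and returns one of the results. One would prefer to build a single training set and return the classifier trained on it. We show that no such reduction exists, even for linear separators in the plane, and we determine how many training sets are needed.

We use the model of [4]. The concept space $\mathbb{C}$ consists of classifiers $h:\mathcal{X}\to\{-1,+1\}$ and has VC dimension $1\le d<\infty$. Examples $X_1,X_2,\ldots$ are drawn independently from $\mathcal{D}$ and labeled by a target $h^*\in\mathbb{C}$, and $er(h)=\mathcal{D}(h\ne h^*)$. With budget $n$, a passive algorithm receives the first $n$ labeled examples, while an active algorithm adaptively requests at most $n$ labels. An algorithm achieves *label complexity* $\Lambda$ if its expected error is at most $\epsilon$ at every budget $n\ge\Lambda(\epsilon,h^*,\mathcal{D})$. We make the usual measurability assumptions.

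**Definition 1** ([4]). *A meta-algorithm $\mathcal{A}_a$ is an* **activizer** *for $\mathbb{C}$ if, whenever a passive algorithm $\mathcal{A}_p$ achieves $\Lambda_p$, the active algorithm $\mathcal{A}_a(\mathcal{A}_p,\cdot)$ achieves a $\Lambda_a$ with two properties for each $\mathcal{D}$ and $h^*\in\mathbb{C}$. If $\Lambda_p$ is polylogarithmic in $1/\epsilon$, so is $\Lambda_a$. If $\Lambda_p$ is finite and superpolylogarithmic, then for some constant $c$,*
$$\Lambda_a(c\epsilon,h^*,\mathcal{D})=o(\Lambda_p(\epsilon,h^*,\mathcal{D})).$$

**Definition 2.** *A* **call** *of size $m$ submits any $m$ labeled points to $\mathcal{A}_p$ and receives the resulting classifier. A meta-algorithm is* **selecting** *if its output is always the result of one of its calls.*

Our meta-algorithms know $\mathbb{C}$, may be randomized, and access $\mathcal{A}_p$ only through calls. Calls may be adaptive and may contain invented points and labels. There is no preset limit on unlabeled data, but a run must almost surely end after finitely many examples and calls. The activizer of [4] fits this model once its search for points of disagreement is truncated, as in Step 5 below. It is selecting, so its output keeps whatever form the passive algorithm's outputs have.

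We prove that the following numbers of calls are necessary and sufficient for a selecting activizer.

| Setting | Calls |
|---|---|
| Worst class of VC dimension at most $d$ | $d$ |
| The same, when the activizer is given $\mathcal{D}$ | $\lfloor d/2\rfloor+1$ |
| Linear separators in $\mathbb{R}^p$, with $\mathcal{D}$ unknown | $\lfloor p/2\rfloor+1$ |

In each row, allowing arbitrary outputs saves at most one call. The lower bounds persist even if any number of calls with sizes within a constant factor of one another count as a single call. The passive algorithms that witness them are improper and are constructed against the given meta-algorithm.

The best previous upper bound we know is $d+1$ [4, 5], and we know of no previous lower bound. The advance of [4] over Balcan, Hanneke and Wortman [1] was to remove the algorithm's dependence on $\mathcal{D}$. The first two rows show that this roughly doubles the worst-case number of calls, however large a finite unlabeled sample is used.

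Our upper bounds build on the shatter cores and tournament of [4, 5], the decomposition by boundaries in [1], and leave-one-out reasoning as in [7]. The lower bounds use nested searches for one positive cell among many, a device familiar from [1, 3, 6]. The new point is that several such searches can force calls at incompatible sizes. Lower bounds on calls have been studied for other reductions, such as from robust to ordinary learning [9].

## An Activizer with Fewer Calls

Say that an event is *overwhelmingly likely* if it fails with probability $e^{-\Omega(\sqrt n)}$, with constants depending on $h^*$ and $\mathcal{D}$. Let $V\subseteq\mathbb{C}$ be the classifiers consistent with the first $\lfloor n/3\rfloor$ labels, and put $r_n=n^{-1/2}$. By the VC bound [2], it is overwhelmingly likely that every member of $V$ has error at most $r_n$.

A *labeler* is a function $g:\mathcal{X}\to\{-1,+1,?\}$. A *$q$-scheme* uses $\lfloor n/3\rfloor$ labels and finitely many unlabeled examples to produce labelers $g_0,\ldots,g_{q-1}$. For each $\mathcal{D}$ and $h^*$, there must be an index $k$ and numbers $\Delta_n\to0$ such that, with overwhelming likelihood,
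$$\mathcal{D}(g_k=\,?)\le\Delta_n,\qquad \mathcal{D}(g_k=-h^*)\le 2^{-n/2}.\tag{1}$$
Such a labeler stretches $n$ requests over $\omega(n)$ examples. Since $k$ is unknown, we follow [4] in trying every labeler.

> **Meta-Algorithm 1**
> Input: passive algorithm $\mathcal{A}_p$, budget $n$
>
> 0. Run a $q$-scheme.
> 1. For $k=0,\ldots,q-1$, perform Steps 2–4.
> 2. Let $\hat\Delta_k$ be $1/n$ plus the fraction of $n^3$ fresh examples on which $g_k=\,?$.
> 3. Label $m_k=\lfloor n/(6q\hat\Delta_k)\rfloor$ fresh examples by $g_k$. Request the label at each $?$, using $+1$ instead once $\lfloor n/(3q)\rfloor$ requests are spent.
> 4. Call $\mathcal{A}_p$ on this sample to obtain $h_k$.
> 5. For each pair of these classifiers, search $2^n$ fresh examples for $\lfloor n/(3q^2)\rfloor$ points of disagreement. If they are found, request their labels and discard a classifier that errs on more than two thirds of them.
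> 6. Return an undiscarded classifier, or $h_0$ if there is none.

**Theorem 1.** *Every class of VC dimension $d\ge1$ has a selecting activizer making $d$ calls. If the activizer is given $\mathcal{D}$, then $\lfloor d/2\rfloor+1$ calls suffice. For linear separators in $\mathbb{R}^p$, $\lfloor p/2\rfloor+1$ calls suffice without knowledge of $\mathcal{D}$.*

This follows from the next four lemmas. The first is essentially the argument of [5].

**Lemma 1.** *With any $q$-scheme, Meta-Algorithm 1 is an activizer.*

*Proof.* Let $k$ satisfy (1). By Hoeffding's inequality, it is overwhelmingly likely that $\mathcal{D}(g_k=\,?)\le\hat\Delta_k\le\Delta_n+2/n$. Then
$$n^2\ge m_k\ge m_n^*:=\left\lfloor\frac{n}{6q(\Delta_n+2/n)}\right\rfloor=\omega(n).$$
By a Chernoff bound and (1), it is also overwhelmingly likely that Step 3 has enough requests and labels its whole sample correctly. Given $m_k$, the sample points are i.i.d.

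The best of the $q$ classifiers errs on at most half of each of its disagreement regions. A classifier whose error exceeds three times the best error plus $2^{-n/2}$ disagrees with the best on mass at least $2^{-n/2}$, and errs on more than three quarters of that mass. So, with overwhelming likelihood, Step 5 keeps the best classifier and discards all of these.

If $e(m)$ is the passive expected error on $m$ examples, the output therefore has expected error at most $3\sup_{m\ge m_n^*}e(m)+e^{-\Omega(\sqrt n)}$. Hence $\Lambda_a(4\epsilon)\le\phi(\Lambda_p(\epsilon))+O(\log^2(1/\epsilon))$ for a function $\phi(m)=o(m)$. ∎

Let $\Gamma_k(r)$ be the set of $k$-tuples shattered by $\{h\in\mathbb{C}:er(h)\le r\}$, where every nonempty class shatters the empty tuple. Following [5], put
$$\Gamma_k=\bigcap_{r>0}\Gamma_k(r),\qquad \gamma_k=\mathcal{D}^k(\Gamma_k),\qquad \kappa=\max\{k:\gamma_k>0\}\le d.$$
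These sets have a *persistence* property. If $S\in\Gamma_k$, then almost surely $S$ is shattered by the classifiers that agree with $h^*$ on an independent sample of any fixed size $m$. Indeed, the failure probability is at most $2^kmr$ for every $r>0$.

The method of [4] spends one call on each possible value of $\kappa$. The following inference rule lets the two largest values share a call.

**Lemma 2.** *There is a $d$-scheme in which $k=\min(\kappa,d-1)$ satisfies (1).*

*Proof.* Put $N=2^n$. A *voter* for $g_k$ consists of fresh samples $S\sim\mathcal{D}^k$ and $W\sim\mathcal{D}^{N-1}$. Given $x$, let $\mathcal{L}$ be the set of label vectors on the $N$ points $(W,x)$ such that the members of $V$ producing that vector shatter $S$. A label $b$ is *excluded* at coordinate $i$ if either

- no vector in $\mathcal{L}$ has $b$ at $i$, or
- exactly one does, and flipping its $i$th coordinate gives another vector in $\mathcal{L}$.

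The voter votes for $b$ at $x$ if $-b$ is excluded there and $b$ is not. Draw $n$ voters and keep those for which $V$ shatters $S$. Set $g_k(x)=b$ if more than half of the kept voters vote for $b$. If neither label has such a majority, set $g_k(x)=\,?$.

Fix $k=\min(\kappa,d-1)$ and call a voter *good* if $S\in\Gamma_k$. Consider a good voter and $x\sim\mathcal{D}$. Let $y$ be the true label vector, and let $y^i$ be $y$ with coordinate $i$ flipped. By persistence, almost surely the voter is kept and $y\in\mathcal{L}$.

*The true label is rarely excluded.* If it is excluded at $i$, then $y^i\in\mathcal{L}$. The vectors $y$ and $y^i$ prevent its exclusion at every other coordinate. By exchangeability, it is excluded at $x$ with probability at most $1/N$.

*The false label is usually excluded.* Call coordinate $i$, with point $x_i$, *fixed* if $V$ does not shatter $(S,x_i)$. Otherwise call it *deep* if $(S,x_i)\in\Gamma_{k+1}$, and *shallow* if not. At a fixed coordinate all vectors of $\mathcal{L}$ agree, so the false label is excluded. We claim that the deep coordinates where it is not excluded are no more numerous than the shallow coordinates.

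If $k=\kappa$, there are almost surely no deep coordinates. Otherwise $k=d-1$, so $\mathcal{L}$ shatters no two coordinates. Persistence gives $y^i\in\mathcal{L}$ for every deep $i$. Consequently no vector of $\mathcal{L}$ differs from $y$ at two deep coordinates. If the false label is not excluded at a deep $i$, some $v_i\in\mathcal{L}$ differs from $y$ at $i$ and at another coordinate $i'$, which must be shallow. The map $i\mapsto i'$ is injective: if distinct $i$ and $j$ both mapped to $i'$, then $y,y^i,v_i,v_j$ would shatter $\{i,i'\}$. This proves the claim.

Condition on an initial sample for which all of $V$ has error at most $r_n$. By exchangeability, the probability that a voter is good and fails to vote for $h^*(x)$ is at most
$$\delta_n=2^{-n}+2\mathcal{D}^{k+1}(\Gamma_{k+1}(r_n)\setminus\Gamma_{k+1})\longrightarrow0.$$

*Aggregation.* Since $\mathcal{D}^k(\Gamma_k(r_n)\setminus\Gamma_k)\to0$, it is overwhelmingly likely that at least $\gamma_kn/2$ voters are good and at most $\gamma_kn/8$ others are kept.

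In that case a wrong label from $g_k$ requires a wrong vote from a good voter. The set of points receiving such a vote has expected mass at most $n2^{-n}$. Markov's inequality gives the second part of (1).

Likewise, $g_k(x)=\,?$ requires at least $3/8$ of the good voters to fail to vote for $h^*(x)$. By Hoeffding's inequality, it is overwhelmingly likely that the masses of their failure sets sum to at most $n(\delta_n+n^{-1/4})$. This gives the first part of (1) with $\Delta_n=16(\delta_n+n^{-1/4})/(3\gamma_k)$. ∎

**Lemma 3.** *For linear separators in $\mathbb{R}^p$, always $\kappa\le\lfloor p/2\rfloor$. Hence the first $\lfloor p/2\rfloor+1$ labelers above form a scheme.*

*Proof.* Draw $m$ examples, put $z_i=h^*(X_i)(X_i,1)$, and let
$$Q=\{w\in\mathbb{R}^{p+1}:\langle w,z_i\rangle\ge0\text{ for all }i\}.$$
Modulo its lineality space, $Q$ is a point or a cone over a polytope of dimension at most $p$ with at most $m$ facets. By the upper bound theorem [8], such a polytope has $O(m^{\lfloor p/2\rfloor})$ faces.

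Suppose $k$ of the examples form a tuple in $\Gamma_k$. By persistence, almost surely every sign pattern on them is realized together with the true labels on the rest. On a finite set, these patterns can be realized with strict inequalities. Any $2^k$ vectors, one from each open orthant of $\mathbb{R}^k$, have the origin in their convex hull. So some $w\in Q$ makes exactly these $k$ constraints tight. Different subsets give different faces, and taking expectations yields $\binom mk\gamma_k=O(m^{\lfloor p/2\rfloor})$. ∎

**Lemma 4.** *Given $\mathcal{D}$, there is a $(\lfloor d/2\rfloor+1)$-scheme.*

*Proof.* Work modulo null sets, with the metric $\mathcal{D}(h\ne h')$ and closed balls $B(h,r)$. The closure $H^0$ of $\mathbb{C}$ is compact, since VC classes are totally bounded. For $H\subseteq H^0$, let $DIS(H)$ be the region of disagreement of a countable dense subset, and put
$$\partial_Hh=\bigcap_{m\ge1}DIS(H\cap B(h,1/m)).$$
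For nonempty $H$, let $v(H)$ be the largest $k$ such that some finite subset of $H$ shatters a positive-measure set of $k$-tuples. Approximating by members of $\mathbb{C}$ shows that $v(H^0)\le d$.

Enumerate the positive-measure sets $A$ in the algebra generated by a countable dense subset of $H^0$. For closed $H$, define
$$H_A=\{h\in H:\mathcal{D}(A\setminus\partial_Hh)\le2^{-d-1}\mathcal{D}(A)\}.$$
This set is closed: if $h_i\to h$, then for each $r>0$, eventually $\partial_Hh_i\subseteq DIS(H\cap B(h,r))$. If $h\in H$ and $\mathcal{D}(\partial_Hh)>0$, then approximating $\partial_Hh$ in the algebra gives an $A$ with $h\in H_A$.

We claim that $v(H_A)\le v(H)-2$ when $H_A$ is nonempty. Let $k=v(H_A)$, and let $f_1,\ldots,f_{2^k}\in H_A$ shatter a positive-measure set $\mathcal{T}$ of $k$-tuples. The set $Y=\bigcap_i\partial_Hf_i$ has mass at least $\mathcal{D}(A)/2$. Take $r>0$ with $k2^kr<\mathcal{D}^k(\mathcal{T})$. For each $i$, countably many sets $\{h\ne f_i\}$ with $h\in H\cap B(f_i,r)$ cover $Y$. We can therefore choose such classifiers $h_i$ so that $Y'=Y\cap\bigcap_i\{h_i\ne f_i\}$ has positive mass.

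Consider the triples $(T,x,x')\in\mathcal{T}\times Y'\times Y'$ for which every $h_i$ agrees with $f_i$ on $T$. They have positive measure. Relative to $f_i$, the classifier $h_i$ flips both $x$ and $x'$. Since $x\in\partial_Hf_i$, a fixed countable subfamily of $H$ contains classifiers arbitrarily close to $f_i$ that flip $x$. For almost every triple, one of these flips neither $x'$ nor any point of $T$. The same holds with $x$ and $x'$ exchanged. Thus almost all these triples are shattered by a countable subfamily, and a positive measure of them by a finite one. This proves the claim.

The scheme takes any $\hat h\in V$. It sets $H^{k+1}=(H^k)_A$ for the first $A$ such that this class meets $B(\hat h,r_n)$, or $H^{k+1}=H^k$ if there is none. The labeler $g_k$ abstains on $DIS(H^k\cap B(\hat h,r_n))$ and gives the agreed label elsewhere.

Consider the ideal sequence obtained by using $\{h^*\}$ in place of the ball. By the claim, it first reaches a class with $\mathcal{D}(\partial_{H^k}h^*)=0$ at some $k\le\lfloor d/2\rfloor$. On the way it skips finitely many closed classes, none containing $h^*$. For large $n$, whenever $er(\hat h)\le r_n$, the scheme therefore makes the same choices up to this $k$. Then $g_k$ is almost never wrong, and it abstains on mass at most $\mathcal{D}(DIS(H^k\cap B(h^*,2r_n)))\to0$. ∎

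## A Basic Obstruction

Suppose a region of mass $a$ is cut into about $2n$ cells, one of which is positive. An active learner with $n$ requests will often miss it. Let the passive algorithm know the cell in advance, but use this knowledge only when its sample size lies in a window ending a little above $n/a$. On larger samples it reads the cell from the data. It then succeeds at every size from the start of the window onward. A reduction that skips the window gains nothing, since its larger calls only reflect the labels it supplied.

With $L$ regions we get $L$ disjoint windows. The difficulty is to make one fixed problem defeat the reduction at infinitely many budgets, and the next definition lists what this requires.

Let $\mathcal{X}$ be Polish, and identify a classifier with its positive set. Let $\lambda$ be the uniform law of a random seed in $[0,1]$. A *condition* on a distribution $\mathcal{D}$ is an inequality $(\lambda\times\mathcal{D}^U)(G)>\alpha$, where $G\subseteq[0,1]\times\mathcal{X}^U$ is compact.

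**Definition 3.** *An* **$L$-ladder** *for $\mathbb{C}$ is a rule for the following process. Stage $t$ starts with a distribution $\mathcal{D}_t$, a set $F_t$ (initially empty), and weights $a_1,\ldots,a_L>0$.*

- **Split.** *Given finitely many conditions met by $\mathcal{D}_t$, the rule supplies an arbitrarily large $K$, a distribution $\mathcal{D}'_t$ meeting the conditions, and disjoint cells $E_{j,i}\subseteq\mathcal{X}\setminus F_t$ with $\mathcal{D}'_t(E_{j,i})=a_j/K$, for $j\le L$ and $i\le K$.*
- **Move.** *We choose $E_t=E_{j,i}$ (a move at level $j$) or $E_t=\emptyset$ (a move at level $L+1$), and set $F_{t+1}=F_t\cup E_t$. Given finitely many conditions met by $\mathcal{D}'_t$, the rule supplies a $\mathcal{D}_{t+1}$ meeting them, and new weights. Weights at levels below that of the move do not change.*

*Every infinite play must have the following properties.*

1. *A subsequence of $(\mathcal{D}_t)$ converges weakly to a distribution $\mathcal{D}$ that gives each stage-$t$ cell its $\mathcal{D}'_t$-mass. If move $t$ has level $j\le L$, then $\mathcal{D}$ and $\mathcal{D}'_t$ have the same restriction to the level-$j$ cells of that stage.*
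2. *$F_t$ agrees $\mathcal{D}'_t$-almost everywhere with a member of $\mathbb{C}$, and $F=\bigcup_tF_t$ agrees $\mathcal{D}$-almost everywhere with some $h^*\in\mathbb{C}$.*
3. *There are sets $Z_0,Z_1,\ldots$, fixed in advance and disjoint from all cells, with $\mathcal{D}(Z_m)=z_m:=1/(2(m+1)^2)$.*

Say that a meta-algorithm uses *at most $q$ scales* if there is a constant $R\ge1$ such that, in every run, the sizes of its calls can be covered by $q$ intervals of the form $[m,Rm]$. Making at most $q$ calls is a special case.

**Lemma 5.** *Suppose $\mathbb{C}$ has an $L$-ladder, with $L\ge1$. Then no activizer for $\mathbb{C}$ uses at most $L-1$ scales, and no selecting activizer uses at most $L$. If the ladder uses just one distribution, this also holds for activizers given $\mathcal{D}$.*

*Proof.* Let $J=L+1$ in the selecting case and $J=L$ otherwise. Suppose $\mathcal{A}_a$ uses at most $J-1$ scales, with constant $R$. We construct a play and a passive algorithm $\mathcal{A}_p$ together.

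*Windows.* At stage $t$, split with $K=K_t$ and put $n_t=\lfloor K_t/2\rfloor-1$. Take $K_t\ge\max(6,2K_{t-1})$ large enough that $n_t\min_ja_j\ge1$, where $K_0=0$. Further lower bounds on $K_t$ appear in (2). Note that $2(n_t+1)\le K_t\le4n_t$.

Let $\ell_j$ be one more than the number of earlier moves at level $j$. For $j\le L$, define
$$M_0=1,\qquad M_j=RM_{j-1}+4\ell_j/a_j,\qquad I_j=(RM_{j-1}n_t,\;M_jn_t],$$
and let $I_{L+1}=(RM_Ln_t,\infty)$. An interval $[m,Rm]$ meets at most one of these windows.

*The passive algorithm.* On inputs of size $m<n_1$, let $\mathcal{A}_p$ return $Z_m$. For an input of size $m\ge n_t$, let $\hat E$ be the stage-$t$ cell containing the first positively labeled input point that lies in any stage-$t$ cell. Put $\hat E=\emptyset$ if there is no such point.

Let $\mathcal{B}_t$ agree with $\mathcal{A}_p$ on sizes below $n_t$, and return $Z_m\cup F_t\cup\hat E$ on all sizes $m\ge n_t$. It does not depend on move $t$. Once that move is chosen, at level $j_t$, define $\mathcal{A}_p$ on sizes $n_t\le m<n_{t+1}$ to agree with $\mathcal{B}_t$, except that for $m\in I_{j_t}$ it returns $Z_m\cup F_t\cup E_t$.

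*Choosing the move.* Consider the *trial run* of $\mathcal{A}_a(\mathcal{B}_t,n_t)$ with distribution $\mathcal{D}'_t$ and target $F_t$. Every run misses one of $I_1,\ldots,I_J$. Choose $j=j_t\le J$ so that, with probability at least $1/J$, no call has size in $I_j$.

If $j\le L$, put $\eta_t=a_j/K_t$. Say that a run *spoils* $i$ if it requests a label in $E_{j,i}$, or if its output differs from $E_{j,i}$ on $\mathcal{D}'_t$-mass less than $\eta_t$ within the union of the level-$j$ cells. These cells are at distance $2\eta_t$ from one another, so a run spoils at most $n_t+1\le K_t/2$ indices. Choose $i$ so that, with probability at least $1/(2J)$, the trial run misses $I_j$ and does not spoil $i$. Set $E_t=E_{j,i}$, and call these runs *bad*.

If $j=L+1$, set $E_t=\emptyset$ and $\eta_t=1/(2(RM_Ln_t+1)^2)$. Call a run bad if it misses $I_{L+1}$. Here $\mathcal{A}_a$ is selecting, so the output of a bad run contains a set $Z_m$ with $z_m\ge\eta_t$.

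Runs are almost surely finite. So there is a $U_t$ such that, with probability greater than $1/(3J)$, the trial run is bad, inspects only the first $U_t$ examples, and makes only calls of size at most $U_t$. By inner regularity, this event contains a compact set $G_t$ with
$$(\lambda\times(\mathcal{D}'_t)^{U_t})(G_t)>1/(3J).$$
Impose this condition on all later distributions. Also require $K_{t+1}$ to satisfy
$$n_{t+1}>U_t,\qquad \tau_t:=\frac{2}{K_{t+1}}\le\min\left\{\frac1{6JU_t},\frac{\eta_t^2}{2t}\right\}.\tag{2}$$
This completes the construction. Let $\mathcal{D}$ and $h^*$ be given by Definition 3. A stage-$s$ cell has mass at most $1/K_s$, so $\mathcal{D}(F\setminus F_{t+1})\le\tau_t$.

*The active error.* Since $G_t$ is closed, weak convergence gives $(\lambda\times\mathcal{D}^{U_t})(G_t)\ge1/(3J)$. By (2), with probability at least $1/(6J)$, the event $G_t$ occurs and the first $U_t$ examples are labeled according to $F_{t+1}$.

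On this event the real run of $\mathcal{A}_a(\mathcal{A}_p,n_t)$ coincides with the trial run. Indeed, the trial run requests no label in $E_t$, and $\mathcal{A}_p$ agrees with $\mathcal{B}_t$ on each of its calls. If the ladder uses one distribution, the runs still coincide when $\mathcal{A}_a$ is given that distribution. The output has error at least $\eta_t-\tau_t\ge\eta_t/2$. Therefore
$$\mathbb{E}\,er(\mathcal{A}_a(\mathcal{A}_p,n_t))\ge\eta_t/(12J).\tag{3}$$

*The passive error.* Write $j=j_t$, and let $e(m)$ be the passive expected error at a size $m>RM_{j-1}n_t$. There are three cases.

- If $m\ge n_{t+1}$, the output contains $F_{t+1}$. Its false positives lie in $Z_m$ and at most one cell of a later stage. So $e(m)\le z_m+2\tau_t$.
- If $m<n_{t+1}$ and $m\in I_j$, then $e(m)\le z_m+\tau_t$.
- Otherwise $j\le L$ and $M_jn_t<m<n_{t+1}$, so $m\eta_t\ge\ell_j$. Then $\hat E$ is empty with probability at most $e^{-\ell_j}$, and is a cell other than $E_t$ with probability at most $\tau_t/\eta_t$. So $e(m)\le z_m+\tau_t+\eta_te^{-\ell_j}+\tau_t/\eta_t$.

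By (2), in all cases
$$e(m)\le z_m+2\eta_t/t+\mathbb{1}[j\le L]\,\eta_te^{-\ell_j}.\tag{4}$$

*Comparison.* Let $j^*$ be the least level at which infinitely many moves occur. Eventually no move has a lower level, so $a_j$ and $\ell_j$ become constant for all $j<j^*$. Hence $RM_{j^*-1}$ eventually equals a constant $M\ge1$.

Restrict attention to late stages with $j_t=j^*$. Along them $\ell_{j^*}\to\infty$ and $\eta_t\to0$. Under either definition of $\eta_t$, we have $\eta_t\ge1/(8M^2n_t^2)$.

Fix any $c>0$ and put $\epsilon_t=\eta_t/(13Jc)$. By (3), every achieved $\Lambda_a$ has $\Lambda_a(c\epsilon_t)>n_t$. There is a constant $M'\ge M$ such that $z_m\le\epsilon_t/2$ for all $m>M'n_t$, and the other terms of (4) are $o(\epsilon_t)$. So the smallest label complexity of $\mathcal{A}_p$ satisfies $\Lambda_p(\epsilon_t)\le M'n_t+1$ at all sufficiently late such stages. Thus $\Lambda_a(c\epsilon)\ne o(\Lambda_p(\epsilon))$.

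Finally, $z_m\le e(m)\to0$, so $\Lambda_p(\epsilon)$ is finite and $\Omega(\epsilon^{-1/2})$. Hence $\mathcal{A}_a$ is not an activizer. ∎

## Matching Lower Bounds

It remains to fit tall ladders into small classes. The direct constructions spend two dimensions on each level, because a region with cells at many resolutions shatters pairs of points.

When $\mathcal{D}$ is unknown, we can spend about one dimension per level. We arrange that cells offered after incompatible histories share at most one point. Two positive points in one cell then reveal the history, which limits how freely the other levels can be labeled. The distribution must depend on the history, but a birthday argument hides that dependence from any fixed number of examples.

**Theorem 2.** *In each of the following cases, every selecting activizer needs at least $q$ scales, and every activizer needs at least $q-1$. The same bounds therefore hold for calls.*

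*(a) For each $p\ge2$, linear separators in $\mathbb{R}^p$, with $q=\lfloor p/2\rfloor+1$.*

*(b) For each $d\ge2$, some class of VC dimension at most $d$, with $q=\lfloor d/2\rfloor+1$, even if the activizer is given $\mathcal{D}$.*

*(c) For each $d\ge2$, some class of VC dimension $d$, with $q=d$.*

For $p=1$ or $d=1$, the table's lower bound of one call is trivial.

In all three constructions, half the mass is uniform on an always-negative segment, and the $Z_m$ are subsegments. In (a) and (c) there is also an always-negative *reserve atom*. Newly opened regions together take less than half of its current mass. By taking sufficiently little, we preserve any finite set of conditions.

*Proof of (a).* Let $L=\lfloor p/2\rfloor$ and choose $L$ orthogonal coordinate planes. We use separators $\{x:\langle w,x\rangle>1\}$ whose component $w_j$ in each plane lies in the positive quadrant. Put the segment and the reserve atom on a negative axis of the first plane.

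For each level $j$, maintain a center $c$ and radius $\rho$ such that the closed disc $Q_j$ of radius $2\rho$ about $c$ lies in the open positive quadrant. Write $e_\theta=(\cos\theta,\sin\theta)$. The *live region* of level $j$ consists of the points
$$x(\theta)=\frac{e_\theta}{\langle c,e_\theta\rangle+\rho}$$
of plane $j$, for $\theta$ in the middle-thirds Cantor set. It carries mass $a_j$, distributed by the Cantor measure. The point $x(\theta)$ is positive exactly when $\langle w_j-c,e_\theta\rangle>\rho$. In particular, $w_j=c$ labels the whole region negative.

A split leaves the distribution unchanged and uses the $K=2^k$ basic pieces of the Cantor set as cells. Suppose a level-$j$ piece is chosen. Take an interval $(\theta_0-\delta,\theta_0+\delta)$, with $\delta<\pi/3$, that contains this piece and whose closure misses the others. The point
$$c'=c+\frac{\rho}{\cos\delta}\,e_{\theta_0}$$
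lies in the interior of $Q_j$. On the live region, $w_j=c'$ labels exactly the chosen piece positive, with all inequalities strict. By compactness, a small disc $Q'_j\subseteq Q_j$ about $c'$ gives the same labels throughout.

Retire the old region, leaving its mass in place, and open the region belonging to $Q'_j$. Other levels are unchanged, and a move at level $L+1$ changes nothing. Each point of the new region takes both labels as $w_j$ ranges over $Q'_j$, while the labels of retired points are constant. So the new region is disjoint from the retired ones.

The current centers realize $F_t$ on the support of $\mathcal{D}'_t$. To realize $F$, take $w_j$ in the intersection of the nested discs if level $j$ moves infinitely often, and take the last center otherwise. The distributions converge in total variation. This is an $L$-ladder, and Lemma 5 applies. ∎

*Proof of (b).* Let $L=\lfloor d/2\rfloor$, and let $\Omega=\{0,1\}^{\mathbb{N}}$ with uniform measure $\mu$. A *history* is a finite sequence of moves. Each history $w$ and level $j\le L$ has its own *region* $\mathcal{R}(w,j)$, a copy of $\Omega$.

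After history $u$, the *live* region of level $j$ is $\mathcal{R}(w,j)$, where $w$ is the longest prefix of $u$ that is empty or ends with a move of level at most $j$. A move at level $j\le L$ selects a cell in that region. It thereby retires the live regions of levels $j,\ldots,L$ and opens new ones. There is one move at level $L+1$, which selects nothing. Each finite or infinite sequence of moves defines a classifier, the union of its selected cells. These classifiers form $\mathbb{C}$. Each contains at most one cell from any region.

For this part, the cells are the cylinder sets of $\Omega$. There are countably many regions, so a single $\mathcal{D}$ can give each a positive multiple of $\mu$. Splitting into the $K=2^k$ cylinders of length $k$ gives an $L$-ladder with one distribution.

To bound the VC dimension, let $T$ be shattered, and take a sequence of moves whose classifier contains $T$. Partition $T$ into nonempty *groups* $T_1,\ldots,T_g$ according to the move that covers them, in order of time. Let $T_l$ lie in $\mathcal{R}(w_l,j_l)$.

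For $k<l$, the move covering $T_k$ cannot belong to $w_l$, since every classifier meeting $T_l$ would then contain $T_k$. So that move occurs while $\mathcal{R}(w_l,j_l)$ is live, and does not retire it. Hence
$$L\ge j_1>j_2>\cdots>j_g\ge1.\tag{5}$$
Cylinders are nested or disjoint, so they shatter no three points. Thus $|T|\le2L\le d$, and Lemma 5 applies. ∎

*Proof of (c).* Let $L=d-1$. Keep the histories, regions and classifiers of (b), but change the cells.

*The cells.* Identify $\Omega$ with the power series ring $\mathbb{F}_2[[z]]$. For $s,b\in\Omega$, let $\psi_{s,b}(x)\in\Omega$ be obtained by interleaving the digits of $x$ and $sx+b$. This is a continuous injection, whose image we call a *line of slope $s$*. Lines of one slope partition $\Omega$. Lines of different slopes share at most one point, since the ring has no zero divisors. If $b$ and $x$ are independent and uniform, then $\psi_{s,b}(x)$ is uniform.

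A move at level $j\le L$ will be specified by $j$ and a finite string over $\Omega$. The histories thus form a countable disjoint union of finite powers of $\Omega$. We give the union of the regions the product topology of histories, levels and $\Omega$, which is Polish. Fix a Borel injection $s(\cdot)$ from histories to $\Omega$.

Suppose $\mathcal{R}(w,j)$ is live after $u$, and let $w=u_0,u_1,\ldots,u_r=u$ be the successive prefixes from $w$ to $u$. The cells *offered at $u$* in this region are
$$\psi_{s(u_0),b_0}\circ\cdots\circ\psi_{s(u_r),b_r}(\Omega),\qquad (b_0,\ldots,b_r)\in\Omega^{r+1}.\tag{6}$$
Two cells of the same region, offered at $u$ and $u'$, have the following properties.

- **(N)** If $u$ is a prefix of $u'$, the second cell is contained in the first or disjoint from it.
- **(O)** If neither history is a prefix of the other, the cells share at most one point.

Property (N) holds because lines of one slope partition $\Omega$. For (O), consider the factors of (6) belonging to common prefixes of $u$ and $u'$. If their parameters $b_i$ differ somewhere, the cells are disjoint. Otherwise the cells are images, under one injection, of subsets of two lines with different slopes.

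*The ladder.* At history $u$, we maintain the following form for $\mathcal{D}_t$ on each live region. It is $a_j$ times a uniform mixture of the images of $\mu$ under the first $r$ maps of (6), over finitely many strings $(b_0,\ldots,b_{r-1})$. A newly opened region has $r=0$ and carries $a_j\mu$.

To split, let $K$ be a common multiple of the numbers of strings at the $L$ levels. Extend the strings of each level by equally many independent uniform values $b_r$, so that the level has $K$ strings. The new mixtures define a random $\mathcal{D}'_t$. Almost surely, each level has $K$ disjoint cells of equal mass.

Consider a condition involving $\varphi(\mathcal{D})=(\lambda\times\mathcal{D}^U)(G)$. Draw $\mathcal{D}'_t$, and then draw $2U$ examples from it. We can couple these to independent draws from $\mathcal{D}_t$ so that they agree unless two examples use the same new string. That has probability at most $2U^2/K$. Hence, as $K\to\infty$,
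$$\mathbb{E}\,\varphi(\mathcal{D}'_t)\to\varphi(\mathcal{D}_t),\qquad \mathbb{E}\,\varphi(\mathcal{D}'_t)^2\to\varphi(\mathcal{D}_t)^2.$$
By Chebyshev's inequality, for large $K$ some realization meets all the given conditions. Fix one. A move leaves the measure on existing regions unchanged and opens the new regions from the reserve atom.

Regions are compact and keep their total masses, and these masses are summable. So $(\mathcal{D}_t)$ is tight and has a subsequential weak limit $\mathcal{D}$. A closed set cannot lose mass in this limit. The limiting masses of the opened regions, the segment and the atom sum to one, so each has exactly its limiting mass under $\mathcal{D}$. The same reasoning applies within a region to the $K$ closed cells of a stage, whose masses are unchanged by later splits. On a retired region the measure is eventually constant. There $\mathcal{D}$ dominates it on closed sets and has the same total mass, so the two agree. The same holds on the segment. This verifies Definition 3.

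*The VC dimension.* Let $T$ be shattered and form groups as in (b). The proof of (5) is unchanged.

Suppose $T_l$ contains distinct points $y_1,y_2$. A classifier containing both selects a cell of $\mathcal{R}(w_l,j_l)$ at some history $u$. After that move, every live region of level at least $j_l$ is indexed by a history containing the move. But for $k<l$, the history $w_k$ extends $w_l$ only by moves of level greater than $j_l$. So no later move touches $T_k$, and the classifier's labels on the earlier groups are those given by $u$.

By (O), all the histories $u$ that arise in this way are comparable under the prefix order. The positive sets they induce on the earlier groups therefore form a chain. Since $T$ is shattered, the earlier groups contain at most one point in total. In particular, at most one group has more than one point. If no group has three or more points, (5) gives $|T|\le L+1$.

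Now suppose $T_l$ contains distinct points $y_1,y_2,y_3$. We make three observations.

- *The group has no fourth point $y_4$.* By (N) and (O), cells sharing two points are nested. So $\{y_1,y_2,y_3\}$ and $\{y_1,y_2,y_4\}$ cannot both be traces on the group.
- *It is the first group.* Otherwise take an earlier point $x$. Some classifier contains $x,y_1,y_2,y_3$, selecting its cell at a history $u$. Another contains $y_1,y_2$ but neither $x$ nor $y_3$, selecting its cell at $u'$. By (N) and (O), $u$ is a prefix of $u'$. The second classifier then contains $x$, a contradiction.
- *Its level is less than $L$.* The histories at which a level-$L$ region is live differ only by repetitions of the single level-$(L+1)$ move. They are comparable, so by (N) the cells of that region are nested or disjoint and shatter no three points.

By (5), there are then at most $L-1$ groups, and again $|T|\le L+1=d$.

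Lemma 5 gives the stated lower bounds. The VC dimension is exactly $d$, since otherwise Theorem 1 would give a selecting activizer with fewer than $d$ calls. ∎

Combining Theorem 2 with Lemma 1 gives a consequence about label inference that does not mention a passive algorithm.

**Corollary 1.** *The least $q$ for which every class of VC dimension $d\ge1$ has a $q$-scheme is $d$. For linear separators in $\mathbb{R}^p$, the least $q$ is $\lfloor p/2\rfloor+1$. In particular, already in the plane, no procedure with a single labeler satisfies (1) for all targets and distributions.*

## Open Problems

For activizers with arbitrary outputs, our upper and lower bounds differ by one call, and we do not know the exact values. It would also be interesting to characterize the number of calls for each individual class, perhaps by a combinatorial version of ladder height. Finally, our passive algorithms change their behavior at selected sample sizes. One can ask which stability assumptions on $\mathcal{A}_p$ allow a single call to suffice for every VC class.
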